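# CONJUGATE GRADIENTS WITH DIFFERENCE HESSIANS FOR A PARABOLIC BOUNDARY CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate Hessian-vector products must be if the CG iteration in the Kelley–Sachs trust region method is to profit fully from compactness. The setting is boundary control of the one-dimensional heat equation with a linear boundary condition, terminal observation, and a small regularization parameter $\alpha$. For a fixed residual reduction and exact products, the worst-case number of iterations has order $\log^2(1/\alpha)$. This order persists under all product errors of size $\delta$ if and only if $\log(1/\delta)$ is at least of order $\log^3(1/\alpha)$. If $\delta$ is any fixed power of $\alpha$, the count can be a power of $1/\alpha$. The slow runs can be produced, in exact arithmetic, by forward differences of a smooth perturbation of the objective. The main tool is a converse, for worst-case product errors, to Greenbaum's theorem on perturbed CG recurrences.

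**Key words.** Conjugate gradients, inexact Hessian-vector products, trust region methods, optimal control

**AMS subject classifications.** 65F10, 49M15, 65K10, 65G50, 47B35

## 1. Introduction

In this paper we ask how much error the inner iteration of the trust region method of Kelley and Sachs [5] can tolerate. That method applies Steihaug's CG iteration [12] to a reduced Hessian which is a compact perturbation of $\alpha I$. Compactness makes exact CG superlinearly convergent [14], and for this reason no preconditioner is thought necessary in [5]. The products with the Hessian, however, are difference quotients, and their error is interpreted there as a change of the Hessian. For methods with an orthonormalized Krylov basis that change is small [1]. We show that for the short recurrences of CG the effect can be very large, and we determine its size as $\alpha\to0$.

The closest earlier work concerns rounding errors. Greenbaum [3] proved that a perturbed CG recurrence behaves like exact CG for a larger matrix whose eigenvalues fill tiny intervals about the true ones. This bounds the iteration count from above by a polynomial approximation problem on those intervals. Greenbaum and Strakoš [4] found experimentally that the bound is realistic. Musco, Musco, and Sidford [8] constructed spectra with polylogarithmically many points for which the polynomial problem requires a degree that is a power of the condition number. Their result limits what Greenbaum's bound can prove, but it does not exhibit a slow run. Knyazev and Lashuk [6] obtained slow runs by a different mechanism, a preconditioner that varies from step to step.

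We prove the missing converse (Theorem 2.2): exact runs for the larger matrix are reproduced by runs for the original operator with slightly wrong products. We then show that the Hessian of the control problem has a spectrum like the ones constructed in [8], and we estimate the polynomial problem from both sides.

The problem from [5] is to minimize

$$f(u)=\frac12\int_0^1(y(u;T,x)-z(x))^2\,dx+\frac\alpha2\int_0^Tu^2(t)\,dt \tag{1.1}$$

subject to pointwise bounds on $u$, where

$$y_t=y_{xx},\quad y(0,\cdot)=y_0,\quad y_x(t,0)=0,\quad y_x(t,1)=g(y(t,1))+u(t). \tag{1.2}$$

We take $g(y)=\gamma y$ with $\gamma\in\mathbb R$, which includes the numerical example of [5]. Then $y(u;T,\cdot)=y(0;T,\cdot)+Su$ with $S$ linear and compact, and $\nabla^2f=\alpha I+K$ with $K=S^*S$. For an inactive set $\mathcal I\subset[0,T]$, CG is applied on $L^2(\mathcal I)$ to

$$H_{\mathcal I}=\alpha I+\mathcal P_{\mathcal I}K\mathcal P_{\mathcal I},$$

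where $\mathcal P_{\mathcal I}$ is multiplication by the characteristic function of $\mathcal I$.

Fix a forcing term $\eta\in(0,1)$, and allow an error of norm at most $\delta\|p\|$ in each product $H_{\mathcal I}p$. Let $k(\alpha,\delta)$ be the largest number of iterations needed to reduce the residual by the factor $\eta$, over all inactive sets, right sides, and errors. Put $L=\log(1/\alpha)$ and $D=\log(1/\delta)$. Theorems 3.3 and 3.5 show that there is $C_0$ such that, for small $\alpha$ and $0\le\delta\le\alpha^{C_0}$,

$$cL^2\exp\left(c\sqrt{L^3/D}\right)\le k(\alpha,\delta)\le CL^2\exp\left(C\sqrt{L^3/D}\right). \tag{1.3}$$

These are worst-case statements. We do not claim that a particular floating point system or time integrator commits the worst errors. Also, the smooth perturbation of $f$ that realizes them is not itself claimed to have the form (1.1)–(1.2).

Our notation is as follows. Hilbert space inner products and norms are $(\cdot,\cdot)$ and $\|\cdot\|$. The set of real polynomials $P$ of degree at most $k$ with $P(0)=1$ is $\Pi_k$. Positive constants $c$ and $C$ may change from line to line. They are absolute in §2, and elsewhere they depend only on $T$, $\gamma$, and $\eta$.

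## 2. Algorithms

In this section $H$ is a bounded, self-adjoint, positive definite operator on a real Hilbert space.

### 2.1. CG with Inexact Products

Without a preconditioner, and until it meets negative curvature or the trust region boundary, Algorithm `trcg` of [5] is the following iteration.

**ALGORITHM 2.1.** `cg`$(r_0,H,\delta,\eta)$

1. *Set $p_0=r_0$, $d_0=0$, $j=0$.*
2. *While $\|r_j\|>\eta\|r_0\|$:*
   - (a) *Obtain $w_j$ with $\|w_j-Hp_j\|\le\delta\|p_j\|$.*
   - (b) *$a_j=\|r_j\|^2/(p_j,w_j)$, $\;d_{j+1}=d_j+a_jp_j$, $\;r_{j+1}=r_j-a_jw_j$.*
   - (c) *$b_j=\|r_{j+1}\|^2/\|r_j\|^2$, $\;p_{j+1}=r_{j+1}+b_jp_j$, $\;j=j+1$.*

We call an execution a *$\delta$-inexact run*, and an *exact run* if $\delta=0$. A run *survives $k$ iterations* if $\|r_j\|>\eta\|r_0\|$ for all $j\le k$. Dividing $H$, $\delta$, and the $w_j$ by one number does not change $r_j$ or $p_j$. We may therefore normalize so that $1\le H\le\kappa$.

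At $u=0$ the product used in [5, (2.9)] is

$$D_h^2f(0:p)=\frac{\|p\|}{h}\Big(\nabla f(hp/\|p\|)-\nabla f(0)\Big). \tag{2.1}$$

If the Hessian has Lipschitz constant $M$ and gradients are computed with error at most $\tau$, this gives a $\delta$-inexact run with $\delta=Mh/2+2\tau/h$.

In every run, induction gives

$$(p_j,r_j)=\|r_j\|^2,\qquad (p_j,r_{j+1})=0. \tag{2.2}$$

Hence, with $\xi_j=\|p_j\|/\|r_j\|\ge1$,

$$p_j=\|r_j\|^2\sum_{l\le j}\frac{r_l}{\|r_l\|^2},\qquad \|p_j\|^2=\|r_j\|^4\sum_{l\le j}\frac1{\|r_l\|^2},\qquad \xi_{j+1}^2=1+b_j\xi_j^2. \tag{2.3}$$

In an exact run $r_j=P_j(H)r_0$, where $P_j\in\Pi_j$ minimizes the $H^{-1}$-norm of the residual, and the zeros of $P_j$ are Ritz values. Conjugacy gives $(p_j,Hp_j)\le(r_j,Hr_j)$. Thus exact runs with $1\le H\le\kappa$ satisfy

$$\kappa^{-1}\le a_j\le1,\qquad \xi_j^2\le\kappa,\qquad b_j\le\kappa,\qquad \|r_j\|\le\sqrt\kappa\,\|r_0\|. \tag{2.4}$$

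### 2.2. From Inexact Runs to Exact Runs

The next result is in substance Greenbaum's theorem [3]. We need it for Algorithm 2.1 with constants that do not depend on the dimension, so we include a proof. The unitary products in the proof are in the spirit of Paige's augmentation [11] and of the factorizations of Moser and Veselov [7].

**THEOREM 2.1.** *Let $1\le H\le\kappa$, and let a $\delta$-inexact run have nonzero residuals $r_0,\dots,r_k$, $k\ge1$. If $\omega=1800\,\delta\kappa^2k^5\le1/2$, then for all $P\in\Pi_k$*

$$\|r_k\|\le\sqrt{3\kappa}\,\|r_0\|\max\{|P(\lambda)|:\lambda\in\mathbb R,\ \operatorname{dist}(\lambda,\operatorname{spec}H)\le\omega\}.$$

*Proof.* We have $(p_j,w_j)\ge\|p_j\|^2/2$ and $\|w_j\|\le2\kappa\|p_j\|$, so $\sqrt{b_j}\le1+4\kappa/\xi_j$. By (2.3), $\xi_{j+1}\le\xi_j+5\kappa$. Hence $\xi_j\le5\kappa k$ for $j<k$.

Put $q_j=r_j/\|r_j\|$, $\beta_j=-\sqrt{b_j}/a_j$, and $c_j=1/a_j+b_{j-1}/a_{j-1}$, omitting terms with index $-1$. Substituting $r_j=p_j-b_{j-1}p_{j-1}$ and $w_j=(r_j-r_{j+1})/a_j$ gives

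$$Hq_j=\beta_{j-1}q_{j-1}+c_jq_j+\beta_jq_{j+1}+f_j,\qquad\|f_j\|\le2\delta\xi_j.$$

Let $o_j=-\beta_j(q_j,q_{j+1})$, so that $o_0=0$. From (2.2),

$$o_j=\frac{(p_{j-1},w_j)}{\|r_{j-1}\|^2},\qquad o_{j-1}=\frac{(w_{j-1},p_j)}{\|r_{j-1}\|^2}.$$

Since $H$ is symmetric, $|o_j-o_{j-1}|\le2\delta\xi_{j-1}\xi_j\sqrt{b_{j-1}}\le2\delta\xi_j^2$. Therefore $\|f_j\|$ and $|o_j|$ are at most $\epsilon=50\delta\kappa^2k^3$ for $j<k$.

Complexify the space. For $|t|=1$ define unitary operators and vectors by

$$Z_j=I+(t-1)q_jq_j^*,\qquad V_j=Z_0\cdots Z_{j-1},\qquad \hat q_j(t)=V_jq_j.$$

For $l>j$, the function $\hat q_j^*\hat q_l=t\,q_j^*Z_{j+1}\cdots Z_{l-1}q_l$ is a polynomial in $t$ without constant term. So $\hat q_0,\dots,\hat q_k$ are orthonormal in the vector-valued $L^2$ space of the unit circle with normalized measure. Let $H$ act pointwise on that space. Its spectrum is unchanged.

Set

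$$M_j=H+\beta_{j-1}\big((\bar t-1)q_{j-1}q_j^*+(t-1)q_jq_{j-1}^*\big),\qquad z_j=\beta_jq_{j+1}+\bar t\beta_{j-1}q_{j-1}.$$

Both $M_jq_j-c_jq_j$ and $\tilde z_j=(I-q_jq_j^*)M_jq_j$ lie within $3\epsilon$ of $z_j$. Moreover,

$$Z_j^*M_jZ_j=M_j+(\bar t-1)q_j\tilde z_j^*+(t-1)\tilde z_jq_j^*,$$

and the right side becomes $M_{j+1}$ when $\tilde z_j$ is replaced by $z_j$. By induction, $\|V_j^*HV_j-M_j\|\le12j\epsilon$. Also $V_jq_{j-1}=t\hat q_{j-1}$ and $\|\beta_j(V_jq_{j+1}-\hat q_{j+1})\|\le2\epsilon$. It follows that, for $j<k$,

$$H\hat q_j=\beta_{j-1}\hat q_{j-1}+c_j\hat q_j+\beta_j\hat q_{j+1}+\hat f_j,\qquad\|\hat f_j\|\le12k\epsilon. \tag{2.5}$$

Let $Y$ and $F$ have columns $\hat q_j$ and $\hat f_j$, $j<k$. By (2.5), $Y^*F$ is Hermitian. Therefore

$$\hat H=H-FY^*-YF^*+Y(Y^*F)Y^*$$

is self-adjoint and satisfies (2.5) with no remainder. In addition, $\|\hat H-H\|\le3\|F\|\le\omega$.

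The vectors $\hat r_j=\|r_j\|\hat q_j$ are orthogonal, and the recurrence shows that $\hat r_j=P_j(\hat H)\hat r_0$ with $P_j\in\Pi_j$ of degree $j$. They are thus the exact CG residuals for $\hat H$. This operator has condition number at most $3\kappa$, so the minimization property gives the claim. □

### 2.3. From Exact Runs to Inexact Runs

For the converse, a single real coordinate must imitate a whole cluster of eigenvalues. This is possible because, within a cluster, the residual and the search direction stay almost parallel. Their common direction can turn quickly only while both are tiny, and a small error can supply that change.

**THEOREM 2.2.** *There is an absolute constant $C_1$ with the following property. Let $1\le H\le\kappa$ have orthonormal eigenvectors $\phi_1,\dots,\phi_n$, $n\ge2$, with eigenvalues $\mu_i$. Let $1\le\hat H\le\kappa$ be symmetric on a finite dimensional space that is an orthogonal sum of nonzero invariant subspaces $X_1,\dots,X_n$, with $\|\hat H-\mu_i\|\le\omega$ on $X_i$. Suppose that an exact run $(\hat r_j,\hat p_j)$ for $\hat H$ with $\|\hat r_0\|=1$ survives $k\ge1$ iterations, and that*

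$$\delta=C_1k^{3/2}\kappa^5\eta^{-2}\sqrt\omega\le1/2. \tag{2.6}$$

*Then there is a $\delta$-inexact run for $H$, in the span of the $\phi_i$, with the same coefficients $a_j,b_j$ for $j<k$, such that for $j\le k$*

$$\|r_j\|=\|\hat r_j\|,\qquad\|p_j\|=\|\hat p_j\|,\qquad\big|\,|(p_j,\phi_i)|-\|\hat p_j^i\|\,\big|\le\delta. \tag{2.7}$$

*Here the superscript $i$ denotes the component in $X_i$.*

*Proof.* By (2.4), $\eta\le\|\hat p_j\|\le\kappa$. Put $\epsilon=\kappa\sqrt{k\omega}$. If $C_1$ is large, then $\omega\le1$ and $10\kappa\epsilon<\eta$.

*Step 1: each cluster is almost one dimensional.* The CG recurrences give

$$\frac{\hat r^i_{j+1}\wedge\hat p^i_{j+1}}{\|\hat r_{j+1}\|^2}=\frac{\hat r^i_j\wedge\hat p^i_j}{\|\hat r_j\|^2}-a_j\frac{((\hat H-\mu_i)\hat p_j^i)\wedge\hat p_j^i}{\|\hat r_j\|^2}.$$

The exterior product vanishes for $j=0$. Summing over $i$ and over the steps, and using (2.4), we get

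$$\sum_i\|\hat r_j^i\wedge\hat p_j^i\|\le j\kappa\omega\|\hat r_j\|^2\le\epsilon^2.$$

The $i$th summand is the product of the two singular values of the two-column matrix $[\hat r_j^i\ \hat p_j^i]$. It therefore bounds the square of the smaller one.

Let $e_j^i\in X_i$ be a leading unit left singular vector of this matrix, with a sign to be chosen. Define an isometry on the span of the $\phi_i$ by $J_j\phi_i=e_j^i$. Put $s_j=J_j^*\hat r_j$ and $t_j=J_j^*\hat p_j$. Then

$$\|\hat r_j-J_js_j\|^2+\|\hat p_j-J_jt_j\|^2\le\epsilon^2,\qquad\|\hat HJ_j-J_jH\|\le\omega. \tag{2.8}$$

*Step 2: choice of signs.* Suppose that $J_j$ has been fixed. Set $s'=s_j-a_jHt_j$ and $t'=s'+b_jt_j$. By (2.4) and (2.8),

$$\|\hat r_{j+1}-J_js'\|\le3\kappa\epsilon,\qquad\|\hat p_{j+1}-J_jt'\|\le4\kappa\epsilon.$$

So the pairs $(J_js',J_jt')$ and $(J_{j+1}s_{j+1},J_{j+1}t_{j+1})$ are within $6\kappa\epsilon$ of each other.

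Let $v_i',v_i\in\mathbb R^2$ be the $\phi_i$-coordinates of $(s',t')$ and $(s_{j+1},t_{j+1})$. Choose the sign of $e_{j+1}^i$ so that $v_i\cdot v_i'\ge0$. Then

$$|v_i-v_i'|^2\le|v_i|^2+|v_i'|^2-2(v_i\cdot v_i')(e_j^i,e_{j+1}^i).$$

The right side is the squared distance between the $X_i$-components of the two pairs. Summing over $i$, we obtain

$$\|s_{j+1}-s'\|\le6\kappa\epsilon,\qquad\|t_{j+1}-t'\|\le6\kappa\epsilon,\qquad\|\hat p_{j+1}-J_jt_{j+1}\|\le10\kappa\epsilon. \tag{2.9}$$

*Step 3: restoring the inner products.* Let $\theta_j=\angle(\hat p_j,\hat p_{j+1})$. Since $J_j$ preserves angles, (2.8) and (2.9) imply

$$|\angle(t_j,t_{j+1})-\theta_j|\le22\kappa\epsilon/\eta.$$

Take $p_0=t_0/\|t_0\|$. Given $p_j$, choose a half-plane in the span of the $\phi_i$ that is bounded by the line through $p_j$ and contains $t_{j+1}$. Let $p_{j+1}$ be the vector in it with length $\|\hat p_{j+1}\|$ and angle $\theta_j$ to $p_j$. Then

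$$\angle(p_{j+1},t_{j+1})=|\theta_j-\angle(p_j,t_{j+1})|\le\angle(p_j,t_j)+22\kappa\epsilon/\eta.$$

The errors thus accumulate only linearly, and

$$\|p_j-t_j\|\le23k\kappa^2\epsilon/\eta. \tag{2.10}$$

Define $r_0=p_0$, $r_{j+1}=p_{j+1}-b_jp_j$, and $w_j=(r_j-r_{j+1})/a_j$. The pairs $(p_j,p_{j+1})$ and $(\hat p_j,\hat p_{j+1})$ have the same Gram matrix. Hence $\|r_{j+1}\|=\|\hat r_{j+1}\|$ and (2.2) holds. Consequently $(p_j,w_j)=\|r_j\|^2/a_j$, and Algorithm 2.1 with these $w_j$ generates exactly these vectors.

It remains to estimate the product errors. We have $s_0=t_0$ and $s'=t'-b_jt_j$. So (2.9) and (2.10) give $\|r_j-s_j\|\le Ck\kappa^3\epsilon/\eta$. Since $Ht_j=(s_j-s')/a_j$,

$$\|w_j-Hp_j\|\le Ck\kappa^4\epsilon/\eta\le Ck\kappa^4\epsilon\,\eta^{-2}\|p_j\|\le\delta\|p_j\|.$$

The last inequality in (2.7) follows from (2.8) and (2.10). □

To use this theorem we need slow exact runs. They come from the classical argument for the sharpness of the minimax bound [2].

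**LEMMA 2.3.** *Let $E\subset(0,\infty)$ be compact with more than $k$ points. Let $P\in\Pi_k$ minimize $\max_E|P|$, and call the minimum $M$. Then $P$ has $k$ zeros in the convex hull of $E$. Moreover, there are points $x_0,\dots,x_k\in E$ and weights $\tau_l>0$ with sum 1 such that*

$$M^2Q(s)^2\le\sum_l\tau_lQ(x_l)^2\qquad\text{whenever }\deg Q\le k\text{ and }0\le s\le\min E.$$

*Proof.* By the alternation theorem, $P$ takes the values $\pm M$ alternately at $k+1$ points $x_l\in E$. This locates its zeros. Let $\ell_l$ be the Lagrange basis for these points. The numbers $\ell_l(0)$ also alternate in sign, so $1=P(0)=M\sum_l|\ell_l(0)|$. Put $\tau_l=M|\ell_l(0)|$. Since $|\ell_l(s)|\le|\ell_l(0)|$, we have $M|Q(s)|\le\sum_l\tau_l|Q(x_l)|$. The Cauchy–Schwarz inequality completes the proof. □

**COROLLARY 2.4.** *Let $H$ and $\mu_i$ be as in Theorem 2.2 and assume (2.6). Let $E$ be the set of points of $[1,\kappa]$ within $\omega$ of some $\mu_i$. If $\max_E|P|>\eta$ for every $P\in\Pi_k$, then some $\delta$-inexact run for $H$ survives $k$ iterations.*

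*Proof.* Take $\hat H=\operatorname{diag}(x_l)$ and $\hat r_0=(\sqrt{\tau_l})$ from Lemma 2.3, and assign each $x_l$ to a $\mu_i$ within $\omega$ of it. Append any unused $\mu_i$ to the diagonal with weight zero. The exact run survives $k$ iterations by Lemma 2.3, and Theorem 2.2 applies. □

## 3. Convergence Results

We return to the control problem and make the following assumption throughout this section.

**ASSUMPTION 3.1.** *The boundary function is $g(y)=\gamma y$. The numbers $T>0$, $\gamma\in\mathbb R$, and $\eta\in(0,1)$ are fixed, and $\alpha>0$ is sufficiently small in terms of them.*

### 3.1. The Spectrum of the Hessian

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $K$, and let $\mathcal N(t)$ count those that are at least $t$. For $s,t>0$ put

$$G(s,t)=\log\frac{s+t}{|s-t|}=\log\coth\frac{|\log(s/t)|}2.$$

A lower bound for CG needs to know how the eigenvalues are separated, and not only how many there are. We obtain the separation from the Lyapunov equation written in the eigenbasis of the Gramian, a device familiar from balanced realizations [10].

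**LEMMA 3.1.** *The $\lambda_i$ are simple, and $\sum_{j\ne i}G(\lambda_i,\lambda_j)\le C+\frac32\log(1/\lambda_i)$.*

*Proof.* Let $e_n$ and $\nu_n$, $n\ge0$, be the orthonormal eigenfunctions and the eigenvalues of $-d^2/dx^2$ with $e'(0)=0$ and $e'(1)=\gamma e(1)$. The $e_n$ are uniformly bounded, $\nu_n=\pi^2n^2+O(1)$, and $e_n(1)^2\to2$. The operator $W=SS^*$ has the same positive eigenvalues as $K$. Its matrix is

$$W_{nm}=e_n(1)e_m(1)\int_0^Te^{-(\nu_n+\nu_m)t}\,dt,\qquad|W_{nm}|\le\frac C{1+n^2+m^2}. \tag{3.1}$$

Let $\psi_i$ be orthonormal eigenvectors of $W$. By (3.1) and the Cauchy–Schwarz inequality, $|(\psi_i,e_n)|\le C\lambda_i^{-1}(1+n)^{-3/2}$. These coefficients are therefore summable, and $|\psi_i(1)|\le C/\lambda_i$. A second use of (3.1) shows that they are $O(n^{-2})$, so $\psi_i\in H^1(0,1)$.

Multiply (3.1) by $(\nu_n+\nu_m)(\psi_i,e_n)(\psi_j,e_m)$ and sum. The sums converge absolutely and give

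$$(\lambda_i+\lambda_j)\big((\psi_i',\psi_j')-\gamma\psi_i(1)\psi_j(1)\big)=\psi_i(1)\psi_j(1)-\chi_i\chi_j, \tag{3.2}$$

where $\chi_i=\sum_ne^{-\nu_nT}e_n(1)(\psi_i,e_n)$. By (3.2) with $i=j$, an eigenvector that vanishes at $x=1$ is constant, and hence zero. Thus $\psi_i(1)\ne0$ and the eigenvalues are simple.

Fix a finite index set containing $i$, and let $j$ and $l$ range over it. Define $y_j$ by

$$\sum_j\frac{y_j}{s+\lambda_j}=\frac1{s+\lambda_i}\prod_{j\ne i}\frac{s-\lambda_j}{s+\lambda_j}.$$

Then $\sum_jy_j=1$ and $\log|y_i|=\sum_{j\ne i}G(\lambda_i,\lambda_j)$. The product has modulus one on the imaginary axis, so Plancherel's theorem gives

$$\sum_{j,l}\frac{y_jy_l}{\lambda_j+\lambda_l}=\int_0^\infty\Big(\sum_jy_je^{-\lambda_jt}\Big)^2dt=\frac1{2\lambda_i}.$$

Let $\psi=\sum_jy_j\psi_j/\psi_j(1)$, so that $\psi(1)=1$. The matrix $1/(\lambda_j+\lambda_l)$ is positive semidefinite, and therefore (3.2) yields $\|\psi'\|^2\le\gamma+1/(2\lambda_i)$. Hence

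$$|y_i|\le|\psi_i(1)|\,\|\psi\|\le C\lambda_i^{-1}(1+\|\psi'\|)\le C\lambda_i^{-3/2}.\qquad\square$$

The next lemma gives the kind of decay that Widom [13] found for Hankel matrices.

**LEMMA 3.2.** *For small $t$, $\;c\log^2(1/t)\le\mathcal N(t)\le C\log^2(1/t)$.*

*Proof.* By Lemma 3.1, an interval $[s,es]$ with $s\ge t$ contains at most $C\log(1/t)$ eigenvalues. This proves the upper bound.

For the lower bound take a large integer $m$. Consider the indices $n_j=\lfloor e^{m+j/m}\rfloor$, $1\le j\le m^2$, and put $\sigma_j=\nu_{n_j}$. Then $|\log(\sigma_j/\sigma_l)|\ge|j-l|/m$, so

$$\sum_{l\ne j}G(\sigma_j,\sigma_l)\le2m\int_0^\infty\log\coth(x/2)\,dx\le Cm.$$

The inverse of the Cauchy matrix $1/(\sigma_j+\sigma_l)$ has diagonal entries $2\sigma_j\exp\big(2\sum_{l\ne j}G(\sigma_j,\sigma_l)\big)$. Its trace is thus at most $e^{Cm}$, and the Cauchy matrix is bounded below by $e^{-Cm}$.

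Apart from the factors $e_{n_j}(1)$, the corresponding submatrix of (3.1) differs from the Cauchy matrix by entries smaller than $\exp(-Te^{2m})$. The minimax principle now gives $\lambda_{m^2}\ge e^{-Cm}$. □

### 3.2. The Upper Bound

We place multiple zeros at the large eigenvalues, as is done in [3] and [9].

**THEOREM 3.3.** *Let Assumption 3.1 hold. There is $C_0$ such that, for $0\le\delta\le\alpha^{C_0}$ and every measurable $\mathcal I$, every $\delta$-inexact run for $H_{\mathcal I}$ terminates within $CL^2\exp\big(C\sqrt{L^3/D}\big)$ iterations.*

*Proof.* An exact run is also $e^{-L^3}$-inexact, so we may assume that $\delta>0$. Divide by $\alpha$ and put $\kappa=1+\|K\|/\alpha$. By the minimax principle and Lemma 3.2, the spectrum lies in $[1,2]\cup\{\mu_1,\dots,\mu_n\}$, where $2<\mu_1\le\dots\le\mu_n\le\kappa$ and $n\le CL^2$.

Let $B=D/2$, which is at least $L$ if $C_0\ge2$. Put $\mu_0=2$ and $m_0=\lceil4L\rceil$. For $i\ge1$ define

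$$U_i=\sum_{l<i}m_l\log\frac{\mu_i}{\mu_l},\qquad m_i=1+\lceil U_i/B\rceil,$$

and let $P(\lambda)=\prod_{i=0}^n(1-\lambda/\mu_i)^{m_i}$.

On $[1/2,5/2]$ we have $|P|\le(3/4)^{m_0}\le\alpha$. Suppose next that $|\lambda-\mu_i|\le e^{-B}$ for some $i\ge1$. Then $|1-\lambda/\mu_l|$ is at most $\mu_i/\mu_l$ for $l<i$, at most $e^{-B}$ for $l=i$, and at most 1 for $l>i$. Hence $|P(\lambda)|\le e^{U_i-Bm_i}\le\alpha$.

To bound the degree, put $k_i=m_0+\dots+m_i$ and $U_0=0$. Then

$$U_i=U_{i-1}+k_{i-1}\log(\mu_i/\mu_{i-1}),\qquad k_i\le k_{i-1}+2+U_i/B.$$

With $\sigma=\sqrt{L/B}$ and $Y_i=k_i+\sigma U_i$, this implies

$$Y_i\le\Big(1+\frac1{\sigma B}\Big)\Big(1+\sigma\log\frac{\mu_i}{\mu_{i-1}}\Big)Y_{i-1}+2.$$

So the degree $k$ of $P$ satisfies

$$k\le(m_0+2n)\exp\Big(\frac n{\sigma B}+\sigma\log\kappa\Big)\le CL^2\exp\big(C\sqrt{L^3/D}\big).$$

For large $C_0$ we have $k\le1/\alpha$, and then $1800(\delta/\alpha)\kappa^2k^5\le\delta\alpha^{-9}\le e^{-B}$. If the run survived $k$ iterations, Theorem 2.1 would give $\|r_k\|\le\sqrt{3\kappa}\,\alpha\|r_0\|\le\eta\|r_0\|$. This is a contradiction. □

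### 3.3. The Lower Bound

From now on $\mu_i=\alpha+\lambda_i$. For $L\le B\le\infty$ let

$$E_B=\{\mu_ie^s:\ \lambda_i\ge\sqrt\alpha,\ 0\le s\le e^{-B}\}.$$

As in [8], zeros at one scale force more zeros at the larger scales.

**LEMMA 3.4.** *Let $0<\eta_1<1$. There is $c_1\in(0,1/8]$, depending on $T$, $\gamma$, and $\eta_1$, such that the following holds for small $\alpha$. If $P(0)=1$, all zeros of $P$ lie in $[\sqrt\alpha,\infty)$, and $|P|\le\eta_1$ on $E_B$, then*

$$\deg P>c_1L^2\exp\big(c_1\sqrt{L^3/B}\big).$$

*Proof.* We use only indices with $\lambda_i\ge\sqrt\alpha$. For these, $G(\mu_i,\mu_j)\le G(\lambda_i,\lambda_j)+\sqrt\alpha$. Lemmas 3.1 and 3.2 give

$$\sum_{j\ne i}G(\mu_i,\mu_j)\le CL. \tag{3.3}$$

Let $\mathcal M(x)=\{i:e^x\le\mu_i\le e^{x+1}\}$, and let $m(x)$ be its cardinality. By (3.3), $m(x)\le CL$. The function $m$ is supported in an interval of length at most $L$, and $\int m=\mathcal N(\sqrt\alpha)\ge cL^2$. Hence there is a set $\Omega$ of measure at least $cL$ on which $m(x)\ge cL$.

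Let $\theta$ run over the zeros of $P$, with multiplicity, and put

$$U(x)=\log\frac1{\eta_1}+\sum_\theta\log\Big(1+\frac{e^x}\theta\Big),\qquad\text{so that}\qquad U''(x)=\sum_\theta\frac{\theta e^x}{(\theta+e^x)^2}.$$

The function $U$ is increasing and convex, and $U'\le\deg P$. The hypothesis on $P$ says that

$$\sum_\theta G(\theta,\lambda)\ge U(\log\lambda)\qquad\text{for }\lambda\in E_B. \tag{3.4}$$

Fix $x\in\Omega$ and write $m=m(x)$. Call a zero *near* if it lies in $[e^{x-1},e^{x+3}]$. The number $Z$ of near zeros is at most $CU''(x)$. For $\lambda\in[e^x,e^{x+2}]$, the other zeros contribute at most $CU''(x)$ to (3.4).

The function $e^{-G}$ is a metric on $(0,\infty)$. For $t>0$ let $i(t)\in\mathcal M(x)$ be the index of a $\mu_i$ closest to $t$ in this metric. The triangle inequality gives $G(t,\mu_j)\le G(\mu_{i(t)},\mu_j)+\log2$ for the other $j\in\mathcal M(x)$. So by (3.3),

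$$\sum_{j\in\mathcal M(x),\ j\ne i(t)}G(t,\mu_j)\le CL. \tag{3.5}$$

We derive two differential inequalities. If $Z\le m/2$, then at least $m/2$ indices $j\in\mathcal M(x)$ are different from $i(\theta)$ for every near $\theta$. Averaging (3.4) over these $\mu_j$ and using (3.5) gives $U(x)\le CU''(x)$. If $Z>m/2$, then $U''(x)\ge cL$. In both cases

$$U''\ge c\min(U,L)\quad\text{on }\Omega. \tag{3.6}$$

Next let $B<\infty$ and fix a zero $\theta$. For $v\ge1$, the set of $s$ with $\max_{j\in\mathcal M(x)}G(\theta e^{-s},\mu_j)>v$ has measure at most $8me^{-v}$. The mean of this maximum over $s\in[0,e^{-B}]$ is therefore at most $B+\log(8m)+1\le CB$. Average (3.4) over $\lambda=\mu_je^s$, with $j\in\mathcal M(x)$ and $s\in[0,e^{-B}]$, and apply (3.5) with $t=\theta e^{-s}$. The result is $U(x)\le CU''(x)+CZB/m$. Thus

$$U''\ge\sigma^2U\quad\text{on }\Omega,\qquad\sigma=c\sqrt{L/B}. \tag{3.7}$$

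This also holds for $B=\infty$, with $\sigma=0$.

Divide $\Omega$ into three consecutive parts of equal measure. On the first, (3.6) gives $U''\ge c$, so $U\ge cL^2\ge L$ at its right end. On the second, (3.6) then gives $U''\ge cL$, so $U'\ge cL^2$ at its right end. The function $Y=U'+\sigma U$ is increasing, and $Y'\ge\sigma Y$ on the third part by (3.7). Hence $Y\ge cL^2e^{c\sigma L}$ at $\sup\Omega$.

At that point $U\le CL\deg P$, because every zero is at least $\sqrt\alpha$. We conclude that $(1+C\sigma L)\deg P\ge cL^2e^{c\sigma L}$, which proves the lemma. □

Lemma 3.4 and Corollary 2.4 already give slow inexact runs. To realize their errors as truncation errors of a smooth function, we must also keep the search directions apart. We arrange this with one extra eigenvector, along which the normalized directions grow at every step.

**THEOREM 3.5.** *Let Assumption 3.1 hold and let $H=\alpha I+K$.*

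1. *Some exact run for $H$ needs at least $cL^2$ iterations.*
2. *Let $0<h\le1$, $\Delta>0$, and $y_0\in L^2(0,1)$ be given. Put $\epsilon=\min(h,\alpha)$ and $D=\log(1/\epsilon)$. Then there are a target $z$ and a $C^\infty$ functional $\tilde f$ on $L^2(0,T)$ with the following properties. The difference $\tilde f-f$ vanishes near $0$, and its derivatives of order at most three are bounded by $\epsilon/2$. The run with*

$$r_0=-\nabla\tilde f(0),\qquad w_j=D_h^2\tilde f(0:p_j)$$

   *is $\epsilon/2$-inexact and needs at least $cL^2\exp\big(c\sqrt{L^3/D}\big)$ iterations. This remains true if the run is also stopped at negative curvature or when $\|d_j\|>\Delta$.*

*Proof.* Fix $\eta_1\in(\eta,1)$ and $\vartheta\in(0,1)$, depending only on $\eta$, such that

$$(1-\vartheta^2)\eta_1^2>\max(\eta^2,\vartheta^2).$$

Take $B=\infty$ for part 1 and $B=40D$ for part 2. Let $k$ be the integer part of the bound in Lemma 3.4. Then $k\le\alpha^{-1/4}$. The set $E_B$ has more than $k$ points, since otherwise the polynomial with exactly those zeros would contradict that lemma. By Lemmas 2.3 and 3.4, the minimax value on $E_B$ exceeds $\eta_1$.

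Let $x_l$ and $\tau_l$ be given by Lemma 2.3. Choose an eigenvalue $\mu_*\in(\alpha,2\alpha]$ of $H$ with unit eigenvector $\phi_*$, and put

$$\hat H=\operatorname{diag}(\mu_*,x_0,\dots,x_k),\qquad\hat r_0=\Big(\vartheta,\sqrt{(1-\vartheta^2)\tau_0},\dots,\sqrt{(1-\vartheta^2)\tau_k}\Big).$$

Lemma 2.3 with $s=0$ shows that this exact run survives $k$ iterations. If $B=\infty$, then $\hat H$ represents the restriction of $H$ to an invariant subspace. This proves part 1.

For part 2, apply Lemma 2.3 with $s=\mu_*$. It shows that for $\deg Q\le k$ the first coordinate carries at most half of $\|Q(\hat H)\hat r_0\|^2$. All Ritz values of the first $k$ steps are therefore at least $\sqrt\alpha/2$. So the residual polynomials satisfy

$$3/4\le1-4k\sqrt\alpha\le P_j(\mu_*)\le1,\qquad j\le k.$$

By (2.3), the first coordinate of $\hat p_j/\|\hat p_j\|$ is $\vartheta\Gamma_j^*/\sqrt{\Gamma_j}$, where

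$$\Gamma_j=\sum_{l\le j}\|\hat r_l\|^{-2},\qquad\Gamma_j^*=\sum_{l\le j}P_l(\mu_*)\|\hat r_l\|^{-2}.$$

Put $\kappa=3(1+\|K\|)/\alpha$, so that $H/\alpha$ and $\hat H/\alpha$ lie between 1 and $\kappa$. We have $\Gamma_j^*\le\Gamma_j$ and $\Gamma_{j+1}^*-\Gamma_j^*\ge\frac34(\Gamma_{j+1}-\Gamma_j)$. With (2.4) this gives

$$\frac{\Gamma_{j+1}^*}{\sqrt{\Gamma_{j+1}}}-\frac{\Gamma_j^*}{\sqrt{\Gamma_j}}\ge\frac{\sqrt{\Gamma_{j+1}}-\sqrt{\Gamma_j}}2\ge\frac\eta{4\kappa\sqrt{k+1}}.$$

Hence the first coordinate of $\hat p_j/\|\hat p_j\|$ increases by at least $2\alpha^2$ at each step.

Now apply Theorem 2.2 to $H/\alpha$ and $\hat H/\alpha$. Assign each $x_l$ to a $\mu_i$ from which it arises in the definition of $E_B$, and assign the first coordinate to $\phi_*$. We may take $\omega=\kappa\epsilon^{40}$. The number in (2.6) is then at most $C\alpha^{-47/8}\epsilon^{20}\le\epsilon^{14}$. We obtain an $\epsilon^{14}$-inexact run for $H$ that survives $k$ iterations. By (2.7), the numbers $|(p_j,\phi_*)|/\|p_j\|$, $j\le k$, are at least $\alpha^2$ apart. The points $v_j=hp_j/\|p_j\|$ are therefore at least $h\alpha^2$ apart.

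The vector $r_0$ is a finite combination of eigenvectors of $K$ with positive eigenvalues. So it lies in the range of $S^*$, and we can choose $z$ with $\nabla f(0)=-r_0$. Let $\zeta$ be a fixed smooth function supported in $(-1,1)$ with $\zeta(0)=1$. Put $\rho=h\alpha^2/2\ge\epsilon^3/2$ and $g_j=h(w_j-Hp_j)/\|p_j\|$, and define

$$\tilde f(v)=f(v)+\sum_{j<k}\zeta\big(\|v-v_j\|^2/\rho^2\big)\,(g_j,v-v_j).$$

The added terms have disjoint supports, which do not contain $0$. Their derivatives of order at most three are bounded by $C\epsilon^{14}\rho^{-2}\le\epsilon/2$. In particular, all difference quotients of $\tilde f$ have error at most $\epsilon\|p\|/2$, and negative curvature cannot occur.

Since $\nabla\tilde f(v_j)=\nabla f(v_j)+g_j$, formula (2.1) returns exactly $w_j$ for $j<k$. Finally, (2.1) is positively homogeneous in $p$ and does not depend on the linear part of $f$. Scaling $r_0$ through the choice of $z$ therefore scales every $d_j$, and we can arrange that $\|d_j\|<\Delta$ for $j\le k$. □

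Theorem 3.3 and Theorem 3.5, with $h=\delta$ when $\delta>0$, prove (1.3).

## 4. Examples

We apply the estimates to several ways of computing the products, under Assumption 3.1. No computations are reported.

*A fixed symmetric approximation.* Suppose that $H_{\mathcal I}$ is replaced by one self-adjoint operator within $\alpha/2$ of it, and that products with this operator are exact. Its spectrum lies in $[\alpha/2,5\alpha/2]$, apart from at most $CL^2$ larger eigenvalues. A polynomial with simple zeros at those eigenvalues and $\lceil4L\rceil$ zeros at $2\alpha$ shows that $O(L^2)$ iterations suffice.

*Polynomially small errors.* Let $\delta=\alpha^m$ with fixed $m\ge C_0$. Then (1.3) becomes

$$cL^2\alpha^{-c/\sqrt m}\le k(\alpha,\alpha^m)\le CL^2\alpha^{-C/\sqrt m}.$$

For smaller $m$, Theorem 3.5 still gives runs whose length is a power of $1/\alpha$. Thus errors far smaller than those of the first example can do much more harm when they vary with the direction. In the slow runs the directions lie in a space of dimension $O(L^2)$, so they are far from being a Krylov basis.

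*The required accuracy.* Let $\delta=\delta(\alpha)\in(0,1)$. Theorems 3.3 and 3.5 show that all $\delta$-inexact runs terminate in $O(\log^2(1/\alpha))$ iterations as $\alpha\to0$ if and only if

$$\liminf_{\alpha\to0}\frac{\log(1/\delta)}{\log^3(1/\alpha)}>0.$$

*The example of Kelley and Sachs.* The computations in [5] have $\gamma=1$, $T=1$, and $\alpha=.01$, and they report at most four CG iterations per step. Our results concern the limit $\alpha\to0$ and do not conflict with these counts. The difference increment and the integration tolerance in [5] are powers of the mesh width. If all that is known is an error bound of that form, then a guarantee of $O(\log^2(1/\alpha))$ iterations requires a mesh width of at most $\exp(-c\log^3(1/\alpha))$.
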